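# Nonlinear Approximation from Smoothly Parametrized Dictionaries: A Nonexpansive Algorithm at the Full Rate and a Representer Theorem for Infinite-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study approximation in a Hilbert space by atoms that depend with Hölder smoothness $s$ on $d$ bounded parameters. For every sufficiently large $n$ we construct an operator that always returns at most $n$ atoms, has Lipschitz constant one, and attains the rate $n^{-1/2-s/d}$ on the convex hull of the atoms, without logarithmic factors. It uses neither the noise level nor the variation norm $B$ of the target. For exact data the $\ell_1$-norm of its coefficients is at most $(1+\theta)B$, where $\theta>0$ is prescribed. For ReLU$^k$ networks with $k\ge1$, $d\ge2$, no continuous method has a better order.

We also construct one fixed weight with values in $[1,1+\theta]$ for which every minimizer of the Tikhonov functional with weighted total variation penalty is a finite sum of atoms, for all data and all regularization parameters. In the resulting bound the rate is multiplied by a factor $\Lambda(n)$. Every nondecreasing $\Lambda$ with $\sum 1/(n\Lambda(n))<\infty$ is achievable, and for dictionaries of Sobolev type this condition is necessary. Constants depend on the dictionary and on $\theta$.

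**Keywords:** Nonlinear Function Approximation, Data Noise, Lipschitz Stability, Representer Theorem, Regularization Theory

**AMS Subject Classification:** 41A46, 41A65, 65J20

## 1 Introduction

Shallow neural networks, radial basis expansions and free-knot splines all describe a function by a sum

$$f_n=\sum_{i=1}^n c_i\,\Phi(t_i). \tag{1.1}$$

The *atoms* $\Phi(t)=\Phi(\cdot,t)$ lie in a real Hilbert space $H$, and both the $c_i$ and the parameters $t_i\in P$ are adapted to the data. Put $G=\{\pm\Phi(t)\mid t\in P\}$ and $G_B=B\cdot G$. The smallest $B$ with $f\in\overline{\mathrm{co}}(G_B)$, the *variation norm*, measures the smoothness of $f$. Usually $B$ is unknown, and only data $f^\delta$ with $\|f-f^\delta\|\le\delta$ are given.

A least squares fit of (1.1) may have exploding coefficients, and best approximations cannot in general be chosen continuously (cf. [10]). Hofinger [9] therefore asked for a method that is stable under noise, produces approximations as smooth as $f$, and does not need $B$. His adaptive greedy algorithm estimates $B$ from the residual and the noise level. It is built on the classical rate $n^{-1/2}$ (cf. [1]).

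Better rates hold when the atoms depend smoothly on their parameters. We assume this throughout.

**Assumption 1.1.** *$P$ is a disjoint union of $p$ copies of $[0,1]^d$. For an integer $q\ge0$ and some $s\in(q,q+1]$, the map $\Phi:P\to H$ is $q$ times continuously differentiable, and its derivatives of order $q$ are Hölder continuous with exponent $s-q$. We write*

$$\alpha:=\frac12+\frac sd .$$

The following result is due to Siegel and Xu [21]. For $s\le1$ it goes back to Makovoz [14].

**Theorem 1.2.** *Every $f\in\overline{\mathrm{co}}(G_B)$ has an approximation (1.1) with $\|f-f_n\|\le CBn^{-\alpha}$ and $\sum|c_i|\le CB$.*

The orthogonal greedy algorithm attains the same rate [20, 13]. However, each of the standard approaches gives up stability, accuracy or sparsity:

1. Sampling and greedy selection are discontinuous in the data. Their error bounds give only $\|f_n-f_n'\|\le\|f-f'\|+\mathcal O(Bn^{-\alpha})$.
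2. Orthogonal projections are nonexpansive, but for ReLU networks they lose a factor $\sqrt n$ [21]. Cohen, DeVore, Petrova and Wojtaszczyk [5] reach the entropy numbers of any compact subset of $H$ with Lipschitz maps. Their decoder is an abstract Lipschitz extension, whose values need not have the form (1.1).
3. Tikhonov regularization with the variation norm is nonexpansive, but its solution may need infinitely many atoms. Representer theorems [7, 4] bound the number of atoms by $\dim H$, which is infinite here. Other sparsity results use restricted isometry [8], small noise and a nondegenerate sparse target [6], or a nonconvex penalty [18].

We show that the third approach can be repaired by an arbitrarily small change of the penalty. Fix $\theta\in(0,1]$. For large $n$, Theorem 4.3 gives an operator $R_n$ on $H$, with values of the form (1.1), such that

$$\|R_nf-R_nf'\|\le\|f-f'\|\qquad\text{for all } f,f'\in H,$$

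and

$$\|f-R_nf^\delta\|\le\delta+C\theta^{-1}Bn^{-\alpha}\qquad\text{for all } f\in\overline{\mathrm{co}}(G_B).$$

The operator depends neither on $B$ nor on $\delta$. For exact data it satisfies $\sum|c_i|\le(1+\theta)B$. It is evaluated by bisection over convex quadratic programs, whose size is polynomial in $n$ for fixed $\Phi$.

The weights in this penalty depend on $n$. Theorem 5.1 provides a single weight on all of $P$ for which every Tikhonov minimizer is finitely supported. The price is a factor such as $(\log n)^{1+\gamma}$, with any $\gamma>0$. Theorem 5.3 determines exactly which factors are possible for dictionaries of Sobolev type. In particular $\log n$ is not.

Both constructions rest on a weight $w$ such that $\langle r,\Phi(\cdot)\rangle-w$ has few maximizers, simultaneously for all $r$ in a ball of $H$. Breaking ties by perturbation is an old idea, found in the isolation lemma [17] and, for finite-dimensional families of functionals, in [3]. Random Lasso weights were proposed in [15] for variable selection, and exponential shifts control near-ties in [16]. Here the perturbation is placed on a tree of dyadic cubes. Ties then become rarer from scale to scale, which is what avoids logarithmic losses in Theorem 4.3.

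Section 2 contains a covering estimate, from which the bound on maximizers is derived in Section 3. Section 4 presents the nonexpansive algorithm and Section 5 the fixed penalty. Examples follow in Section 6. Unless stated otherwise, constants $c,C$ depend only on $\Phi$, $s$, $d$ and $p$. We make no claim about their growth with $d$.

## 2 Covering the Correlation Functions

For $r\in H$ put $\varphi_r(t):=\langle r,\Phi(t)\rangle$. Let $\mathcal D_j$ be the family of closed dyadic cubes of side $2^{-j}$ in $P$, the cubes of *level* $j$. Each cube has $D:=2^d$ children, so $\mathcal D_j$ has $m_j:=pD^j$ members. The parent of $Q$ is $Q^-$. We fix

$$\beta:=\tfrac12\min(s,1).$$

The next proof uses the Gaussian volume argument known from the dual Sudakov inequality and from small ball estimates (cf. [12, 11]).

**Lemma 2.1.** *There is $C_0\ge1$ such that for every $\ell\ge0$ some set $\mathcal N\subset H$ with at most $e^{C_0m_\ell}$ elements has the following property. For every $r$ with $\|r\|\le1$ there is $\tilde r\in\mathcal N$ such that*

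$$|\varphi_{r-\tilde r}(t)-\varphi_{r-\tilde r}(t')|\le C_0\,m_\ell^{-\alpha}\,2^{-\beta(j-\ell)}\qquad\text{for } t,t'\in Q\in\mathcal D_j,\ j\ge\ell. \tag{2.1}$$

*Proof.* For $Q\in\mathcal D_j$ let $\pi_Q$ be the Taylor polynomial of degree $q$ of $\Phi$ at the center $t_Q$. Then $\|\Phi-\pi_Q\|\le C2^{-js}$ on $Q$. With $\pi_{Q^-}:=0$ for $j=0$, write

$$u_Q(t):=\pi_Q(t)-\pi_{Q^-}(t)=\sum_{|a|\le q}v_{Q,a}\,\big(2^j(t-t_Q)\big)^a .$$

The equivalence of norms on scalar polynomials, applied to $\langle r,u_Q\rangle$, gives $\|v_{Q,a}\|\le C2^{-js}$. If $Q_0\supset Q_1\supset\cdots$ are cubes of successive levels containing $t$, then $\Phi(t)=\sum_iu_{Q_i}(t)$.

Put $m=m_\ell$ and $\eta_j=m^{-1/2}2^{-\ell s}2^{-\beta(j-\ell)_+}$. Suppose that $h\in H$ satisfies

$$|\langle h,v_{Q,a}\rangle|\le\eta_j\qquad\text{for all } j\ge0,\ Q\in\mathcal D_j,\ |a|\le q. \tag{2.2}$$

For $t,t'\in Q\in\mathcal D_j$ with $j\ge\ell$, we expand along two chains through $Q$ and obtain

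$$|\varphi_h(t)-\varphi_h(t')|\le C\sum_{i\le j}\eta_i2^{i-j}+C\sum_{i>j}\eta_i\le C\eta_j ,$$

because $0<\beta<1$. As $m^{-1/2}2^{-\ell s}=p^{s/d}m^{-\alpha}$, it suffices to achieve (2.2) for $h=r-\tilde r$.

Since $\beta<s$, all but finitely many conditions in (2.2) hold automatically when $\|h\|\le2$. Let $H_0$ be the span of the vectors in the remaining conditions, and let $S\subset H_0$ be the symmetric convex set these conditions define. Let $Z$ be a centered Gaussian vector in $H_0$ with covariance $m^{-1}I$.

Šidák's inequality [19] states that $\mathbb P(|Z_i|\le z_i\ \forall i)\ge\prod_i\mathbb P(|Z_i|\le z_i)$ for centered jointly Gaussian variables. With a standard normal variable $\zeta$ it yields

$$-\log\mathbb P(Z\in\tfrac12S)\le Cm\sum_{i\in\mathbb Z}D^i\Big(-\log\mathbb P\big(|\zeta|\le c\,2^{is-\beta i_+}\big)\Big)\le Cm .$$

Indeed, the terms with $i\le0$ are $\mathcal O((1+|i|)D^i)$, and those with $i>0$ decay doubly exponentially.

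For $r$ in the unit ball of $H_0$, the symmetry of $S$ and the formula for the Gaussian density give

$$\mathbb P(Z\in r+\tfrac12S)\ge e^{-m/2}\,\mathbb P(Z\in\tfrac12S)\ge e^{-Cm}.$$

Let $\mathcal N$ be a maximal subset of this ball for which the sets $\tilde r+\frac12S$ are disjoint. It has at most $e^{Cm}$ elements. By maximality, the orthogonal projection onto $H_0$ of any $r$ with $\|r\|\le1$ lies in some $\tilde r+S$. Then $r-\tilde r$ satisfies (2.2). □

## 3 Weights with Few Maximizers

A *ray* is a nested sequence $x=(x_0,x_1,\dots)$ with $x_j\in\mathcal D_j$. It ends at a point $t(x)\in P$. In the product topology the rays form a compact metrizable space $X$, and $t:X\to P$ is continuous and onto.

In this section we fix $\ell\ge0$ and a nonempty closed set $X'\subset X$. A cube is *visited* if it lies on a ray of $X'$. For $j>\ell$ let $\Delta_j>0$ and $L_j\in(0,\infty]$. With independent standard exponential variables $E_Q$ we define

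$$\xi_Q:=\min(\Delta_jE_Q,L_j)\quad(Q\in\mathcal D_j),\qquad W_\ell(x):=\sum_{j>\ell}\xi_{x_j}. \tag{3.1}$$

We assume that the series almost surely converges uniformly in $x$. A cube is *clipped* if $\Delta_jE_Q\ge L_j$, and $M$ denotes the total number of clipped cubes.

We begin with near-ties for one fixed function.

**Lemma 3.1.** *Let $y:X'\to\mathbb R$ be continuous and deterministic, and let $\gamma_j\ge0$ satisfy $D\sum_{j>\ell}\gamma_j/\Delta_j\le1/4$. For a visited cube $Q$ put*

$$V_Q:=\max\{y(x)-W_\ell(x)\mid x\in X'\text{ passes through }Q\}.$$

*Call $x\in X'$ critical if $V_{x_{j-1}}-V_{x_j}\le\gamma_j$ for all $j>\ell$. Then for every $z\ge0$, with probability at least $1-e^{-z}$, there are at most $2(m_\ell+M+z)$ critical rays.*

*Proof.* Only visited cubes are considered. The *gap* of $Q$ is $V_{Q^-}-V_Q\ge0$. Order the children of each cube. The first child with gap zero is the *winner*, and the others are *losers*.

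Let $A_j$ count the cubes of level $j$ whose chain of ancestors, including the cube itself, has gap at most $\gamma_i$ at every level $i\in(\ell,j]$. Let $Y_j$ count the unclipped losers among them. Every cube has exactly one winning child. Hence $A_j$ is nondecreasing, and

$$A_J\le m_\ell+M+\sum_{\ell<j\le J}Y_j. \tag{3.2}$$

Fix $J>\ell$ and condition on all variables of levels greater than $J$. For $Q$ of level $j\in[\ell,J]$ let $U_Q$ be the maximum of $y(x)-\sum_{i>j}\xi_{x_i}$ over the rays of $X'$ through $Q$. At level $J$ these numbers are now constants, and for $j<J$

$$U_Q=\max_{Q'\text{ child of }Q}\,(U_{Q'}-\xi_{Q'}).$$

The gap of the child $Q'$ equals $\xi_{Q'}-(U_{Q'}-U_Q)$.

Prescribe a child $Q^*$ for every cube $Q$ of level in $[\ell,J)$, and fix the values $\xi_{Q^*}$. Define $U^*=U$ at level $J$, and recursively $U^*_Q=U^*_{Q^*}-\xi_{Q^*}$. These numbers do not involve the variables of the other children. By induction from level $J$ upwards, the prescribed children are the winners if and only if every other child $Q'$ of every $Q$ satisfies

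$$\xi_{Q'}>U^*_{Q'}-U^*_Q, \tag{3.3}$$

with $\ge$ in place of $>$ when $Q'$ comes after $Q^*$. In that case $U=U^*$.

The conditions (3.3) form a product event. So if we also condition on the winners and their values, the variables of the losers are independent. Each is conditioned to exceed a fixed threshold, and its gap is the excess. If the threshold is at least $L_j$, the loser is clipped. Otherwise the lack of memory of the exponential law shows that its gap is at most $\gamma_j$ with probability at most $\gamma_j/\Delta_j$. This bound also holds for negative thresholds.

Now reveal the losers in order of increasing level. Given the levels before $j$, the number $A_{j-1}$ is known, and $Y_j$ is a sum of at most $DA_{j-1}$ independent Bernoulli variables with means at most $\gamma_j/\Delta_j$. Since $e-1\le2$, the conditional expectation of $e^{Y_j}$ is at most $\exp(2DA_{j-1}\gamma_j/\Delta_j)$. Therefore

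$$\mathbb E\exp\Big(\sum_{\ell<j\le J}\big(Y_j-2DA_{j-1}\gamma_j/\Delta_j\big)\Big)\le1 .$$

By Markov's inequality and $A_{j-1}\le A_J$, we have $\sum Y_j\le z+A_J/2$ with probability at least $1-e^{-z}$. Then (3.2) gives $A_J\le2(m_\ell+M+z)$.

The events on which this bound fails increase with $J$, and the number of critical rays is at most $\sup_JA_J$. This proves the lemma. □

The exponential tail is strong enough for a union bound over the set in Lemma 2.1.

**Theorem 3.2.** *There are $c_1\in(0,1]$ and $C_1\ge1$ with the following property. Let $\Delta>0$ satisfy*

$$\Delta_j\ge2^{-\beta(j-\ell)/2}\Delta\qquad\text{for all } j>\ell. \tag{3.4}$$

*Let $\nu=0$. If for some $J\ge\ell$ no two rays of $X'$ share a cube of level $J$, we may instead take $\nu=c_1\Delta2^{-\beta(J-\ell)}$. Then with probability at least $1-e^{-2m_\ell}$, simultaneously for all $r$ with $\|r\|\le c_1\Delta m_\ell^\alpha$, at most $C_1m_\ell+2M$ rays $x\in X'$ satisfy*

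$$\varphi_r(t(x))-W_\ell(x)\ge\max_{x'\in X',\ x'_\ell=x_\ell}\big(\varphi_r(t(x'))-W_\ell(x')\big)-\nu. \tag{3.5}$$

*Proof.* Define $c_2$ by $Dc_2\sum_{i\ge1}2^{-\beta i/2}=1/4$, and put $\gamma_j=c_2\Delta2^{-\beta(j-\ell)}$. By (3.4) these numbers are admissible in Lemma 3.1. Let $c_1=c_2/(4C_0)$, and multiply the set $\mathcal N$ of Lemma 2.1 by $c_1\Delta m_\ell^\alpha$.

Apply Lemma 3.1 with $z=(C_0+2)m_\ell$ to every function $y=\varphi_{\tilde r}\circ t$ with $\tilde r$ in this set. With probability at least $1-e^{-2m_\ell}$, each has at most $C_1m_\ell+2M$ critical rays, where $C_1=2(C_0+3)$.

Given $r$, choose $\tilde r$ according to (2.1). For $j>\ell$ the oscillation of $\varphi_{r-\tilde r}$ on a cube of level $j-1$ is at most $\gamma_j/2$. Let $x$ satisfy (3.5), and let $x'\in X'$ pass through $x_{j-1}$. Then

$$y(x')-W_\ell(x')\le y(x)-W_\ell(x)+\gamma_j/2+\nu ,$$

so that $V_{x_{j-1}}-V_{x_j}\le\gamma_j/2+\nu$.

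For $\nu=0$ this shows that $x$ is critical. In the other case $\nu\le\gamma_j/2$ for $j\le J$, while the gap vanishes for $j>J$, because $x$ is then the only ray through $x_{j-1}$. Again $x$ is critical. □

## 4 A Nonexpansive Algorithm for Data with Unknown Smoothness

We first choose nodes and weights. This is done once, before any data are seen.

**Lemma 4.1.** *There are constants $n_0$ and $C_2$ such that the following holds for $n\ge n_0$, $\theta\in(0,1]$ and*

$$\varepsilon:=C_2\,\theta^{-1}n^{-\alpha}. \tag{4.1}$$

*There exist nodes $t_1,\dots,t_N\in P$, weights $w_i\in[1,1+\theta/3]$ and a number $\nu\in(0,\theta/3]$, with $N$ and $\theta/\nu$ bounded by a polynomial in $n$, such that:*

*(a) every $\Phi(t)$ lies within distance $\theta\varepsilon/3$ of some $\Phi(t_i)$;*

*(b) if $\|r\|\le1/\varepsilon$, then at most $n/2$ indices $i$ come within $\nu$ of maximizing $\varphi_r(t_i)-w_i$.*

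*Proof.* Put $n_0=2(C_1+6)p$, and let $\ell$ be maximal with $2(C_1+6)m_\ell\le n$. Then $m_\ell\ge cn$. In (3.1) take

$$L_{\ell+i}=\frac{\theta}{6i^2},\qquad\Delta_{\ell+i}=\frac{L_{\ell+i}}{i\log(2D)}\qquad(i\ge1).$$

The series converges uniformly, and $0\le W_\ell\le\theta/3$. Condition (3.4) holds with $\Delta=c\theta$ for some $c\le1/3$. Choose $C_2$ so large that $1/\varepsilon\le c_1\Delta m_\ell^\alpha$.

Cubes of level $\ell+i$ are clipped independently, with probability $(2D)^{-i}$. Thus $\mathbb EM=m_\ell$ and $\mathbb Ee^M\le e^{2m_\ell}$, so $M\le3m_\ell$ with probability at least $1-e^{-m_\ell}$.

Let $J\ge\ell$ be minimal such that $\operatorname{diam}\Phi(Q)\le\theta\varepsilon/3=C_2n^{-\alpha}/3$ for all $Q\in\mathcal D_J$. Since $\Phi$ is Hölder continuous, $2^J$ is polynomially bounded in $n$. Let $X'=\{x^1,\dots,x^N\}$ contain one ray through each cube of level $J$. Put $t_i=t(x^i)$, $w_i=1+W_\ell(x^i)$ and $\nu=c_1\Delta2^{-\beta(J-\ell)}$.

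Property (a) holds by construction. By Theorem 3.2, property (b) holds with probability at least $1-2e^{-m_\ell}>0$. □

Write $Tc=\sum_ic_i\Phi(t_i)$ and $|c|_w=\sum_iw_i|c_i|$. If $B$ were known, $\tau\approx\varepsilon^2B$ would be the natural penalty parameter. As in [9], we replace $B$ by an estimate formed from the current approximation and its residual. The rule is also related to the square-root Lasso [2]. Its particular form (4.3) keeps the Lipschitz constant equal to one.

---

**Algorithm 4.1:** Approximation of data $f\in H$ with unknown smoothness and unknown noise level.

1. Take $\varepsilon,t_i,w_i,\nu$ from Lemma 4.1 and set $\lambda=\nu\varepsilon^2$.

2. For $\tau\ge0$ let $c_\tau\in\mathbb R^N$ be the unique minimizer of
$$\tfrac12\|f-Tc\|^2+\tau|c|_w+\tfrac\lambda2|c|_2^2 . \tag{4.2}$$

3. Determine $\tau$, e.g. by bisection, from
$$\tau=\varepsilon\,\|f-Tc_\tau\|+\varepsilon^2\,|c_\tau|_w . \tag{4.3}$$

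4. Return $c(f):=c_\tau$, $b(f):=|c_\tau|_w$ and $R_nf:=Tc_\tau$.

---

**Lemma 4.2.** *Equation (4.3) has exactly one solution, and it is positive if $f\ne0$. For all $f,f'\in H$,*

$$\|R_nf-R_nf'\|^2+\varepsilon^2|b(f)-b(f')|^2+2\lambda|c(f)-c(f')|_2^2\le\|f-f'\|^2. \tag{4.4}$$

*Proof.* By strong convexity $c_\tau$ is continuous in $\tau$, and comparison with $c=0$ shows that it is bounded. The right-hand side of (4.3) is thus continuous, bounded and nonnegative, so a solution exists. It can be zero only if $f=0$.

With $r=f-Tc$ and $b=|c|_w$, the optimality condition for (4.2) reads

$$\varphi_r(t_i)=\tau v_i+\lambda c_i,\qquad|v_i|\le w_i,\qquad v_ic_i=w_i|c_i|. \tag{4.5}$$

Take any solutions for $f$ and $f'$, and mark the second by primes. Since $v\cdot c'\le b'$ and $v'\cdot c\le b$,

$$\langle r-r',Tc-Tc'\rangle\ge(\tau-\tau')(b-b')+\lambda|c-c'|_2^2 .$$

Put $a=\|r\|-\|r'\|$ and $u=\varepsilon(b-b')$. By (4.3), $(\tau-\tau')(b-b')=au+u^2$. Expanding $f-f'=(Tc-Tc')+(r-r')$ gives

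$$\|f-f'\|^2\ge\|Tc-Tc'\|^2+a^2+2au+2u^2+2\lambda|c-c'|_2^2 .$$

As $a^2+2au+2u^2\ge u^2$, this proves (4.4). For $f=f'$ it shows that $c$, and hence $\tau$, is unique. □

This leads to our first main result.

**Theorem 4.3.** *Let Assumption 1.1 hold, let $n\ge n_0$ and $\theta\in(0,1]$, and let $\varepsilon=C_2\theta^{-1}n^{-\alpha}$. Algorithm 4.1 has the following properties.*

*(i) For every $f\in H$, at most $n$ coefficients $c_i(f)$ are nonzero.*

*(ii) $R_n:H\to H$ is nonexpansive. The map $c:H\to\mathbb R^N$ is Lipschitz, with a constant that is polynomially bounded in $n$ for fixed $\theta$.*

*(iii) For all $B,\delta\ge0$, all $f\in\overline{\mathrm{co}}(G_B)$ and all $f^\delta$ with $\|f-f^\delta\|\le\delta$,*

$$\|f-R_nf^\delta\|\le\delta+(1+\theta)\,\varepsilon B,\qquad\sum_i|c_i(f^\delta)|\le(1+\theta)B+\frac\delta\varepsilon . \tag{4.6}$$

*The term $\delta/\varepsilon$ can be omitted whenever $\|f^\delta-R_nf^\delta\|\ge\delta$.*

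*Proof.* Part (ii) follows from (4.4). Zero data give $c=0$, so below we may assume $\tau>0$.

Let $r$ be the residual and $\hat r=r/\tau$. The two terms in (4.3) give

$$\|\hat r\|\le1/\varepsilon\qquad\text{and}\qquad\lambda|c_i|\le\nu\varepsilon^2b\le\nu\tau .$$

By (4.5), $|\varphi_{\hat r}(t_i)|\le w_i+\nu$ for all $i$, and $\varphi_{\hat r}(t_i)\ge w_i$ if $c_i>0$. Hence Lemma 4.1(b) allows at most $n/2$ positive coefficients. The same argument with $-\hat r$ treats the negative ones. This proves (i).

By Lemma 4.1(a), for every $t\in P$,

$$|\varphi_{\hat r}(t)|\le1+\theta/3+\nu+\theta/3\le1+\theta .$$

Now let the data be $f^\delta$, and put $B'=(1+\theta)B$. Then $\langle r,f\rangle\le\tau B'$, while (4.5) gives $\langle r,Tc\rangle\ge\tau b$. Consequently

$$\|r\|^2=\langle r,f^\delta-f\rangle+\langle r,f\rangle-\langle r,Tc\rangle\le\delta\|r\|+\tau(B'-b). \tag{4.7}$$

If $\|r\|\ge\delta$, this implies $\sum|c_i|\le b\le B'$.

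Consider exact data, i.e., $\delta=0$. We have just seen that $b(f)\le B'$. Moreover $\tau b\ge\varepsilon b\|r\|$, so (4.7) and (4.3) yield

$$\|r\|\big(\|r\|+\varepsilon b\big)\le\tau B'=\varepsilon B'\big(\|r\|+\varepsilon b\big).$$

Thus $\|f-R_nf\|\le\varepsilon B'$. Both estimates in (4.6) now follow from (4.4) with $f'=f^\delta$. □

**Remark 4.4 (Known smoothness).** If $B>0$ is known, the factor $1+\theta$ in the coefficient bound can be removed. Take $\theta=1$, and let $\Pi$ be the metric projection onto $\{Tc\mid|c|_1\le B\}$. With $\tau=\varepsilon^2B$, minimize

$$\tfrac12\|\Pi f^\delta-Tc\|^2+\tau\sum_i(w_i-1)|c_i|\qquad\text{subject to }|c|_1\le B .$$

Comparison with a representation of $\Pi f^\delta$ shows that $r=\Pi f^\delta-Tc$ has norm at most $\varepsilon B=\tau/\varepsilon$. By the multiplier rule, every index in the support maximizes one of $\pm\varphi_{r/\tau}(t_i)-w_i$. So there are at most $n$ atoms. The map $f^\delta\mapsto Tc$ is a projection followed by a proximal map, hence nonexpansive. By Lemma 4.1(a) its error is at most $\delta+2\varepsilon B$.

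## 5 One Penalty for All Noise Levels

We now drop the grid and look for a weight that does not depend on $n$. Let $w:P\to[1,\infty)$ be bounded and lower semicontinuous. For finite signed measures $\mu$ on $P$ put $T\mu=\int\Phi\,d\mu$, and consider, for $\tau>0$,

$$\tfrac12\|f-T\mu\|^2+\tau\int w\,d|\mu|\ \to\ \min . \tag{5.1}$$

Minimizers exist by weak-$*$ compactness and lower semicontinuity. With $r=f-T\mu$, they are characterized by

$$|\varphi_r|\le\tau w\ \text{ on }P,\qquad\int\varphi_r\,d\mu=\tau\int w\,d|\mu| . \tag{5.2}$$

Necessity follows by adding point masses to $\mu$ and by rescaling it, and sufficiency follows from convexity. In particular $|\mu|$ is concentrated on the set where $|\varphi_r|=\tau w$. Also, $r$ is the metric projection of $f$ onto $\tau\{h\mid|\varphi_h|\le w\}$. Hence $r$ is continuous in $\tau$, and $f\mapsto T\mu$ is nonexpansive for each fixed $\tau$.

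Let $\Lambda:\mathbb N\to[1,\infty)$ be nondecreasing. We call $w$ *sparsifying with loss $\Lambda$* if there is $c>0$ such that for all $f\in H$, $\tau>0$ and $n\ge1$, every minimizer of (5.1) satisfies

$$\frac{\|f-T\mu\|}{\tau}\le c\,\frac{n^\alpha}{\Lambda(n)}\quad\Longrightarrow\quad\#\operatorname{supp}\mu\le n . \tag{5.3}$$

**Theorem 5.1.** *Let Assumption 1.1 hold, let $\theta\in(0,1]$, and let the nondecreasing function $\Lambda$ satisfy*

$$\sum_{n\ge1}\frac1{n\Lambda(n)}<\infty. \tag{5.4}$$

*Then there is a lower semicontinuous $w:P\to[1,1+\theta]$ that is sparsifying with loss $\Lambda$. For this weight every minimizer of (5.1) has finite support, for all $f\in H$ and all $\tau>0$.*

*Proof.* By (5.4) and monotonicity, $\sum_j1/\Lambda(m_j)<\infty$. With $\kappa>0$ to be chosen, put

$$\Delta_j=\kappa\max_{0\le i\le j}\frac{2^{-\beta(j-i)/2}}{\Lambda(m_i)},\qquad L_j=\infty .$$

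The sequence $\Delta_j$ is nonincreasing and summable. For every $\ell$, condition (3.4) holds with $\Delta=\Delta_\ell$. Furthermore $\Delta_\ell\ge\kappa/\Lambda(m_\ell)$ and $\Delta_\ell m_\ell^\alpha\to\infty$.

We first bound $W_0$. Since $\mathbb Ee^{E_Q/2}=2$, the probability that some ray has

$$\sum_{2^k\le j<2^{k+1}}E_{x_j}>A2^k$$

is at most $p\,(2D^2e^{-A/2})^{2^k}$. For large $A=A(p,d)$ these bounds sum to at most $1/2$ over $k\ge0$. Also $\sum_k2^k\Delta_{2^k}\le2\sum_j\Delta_j$. By the Borel–Cantelli lemma the series $W_0$ therefore converges uniformly almost surely. With probability at least $1/2$ it is bounded by $2A\sum_j\Delta_j$. We choose $\kappa$ so that this bound equals $\theta$.

Apply Theorem 3.2 for every $\ell\ge0$, with $X'=X$, $\nu=0$ and $M=0$. The total failure probability is at most $\sum_\ell e^{-2m_\ell}<1/4$. Fix an outcome for which all these conclusions hold, and define

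$$w(t):=1+\min\{W_0(x)\mid t(x)=t\}.$$

This function is lower semicontinuous, because $W_0$ and $t(\cdot)$ are continuous on the compact space $X$.

Let $\mu$ minimize (5.1), and put $\hat r=r/\tau$. By (5.2), each point with $\varphi_{\hat r}=w$ is the end of a ray that maximizes $\varphi_{\hat r}\circ t-W_0$ on $X$. Since $W_0-W_\ell$ depends only on $x_\ell$, this ray satisfies (3.5) for every $\ell$. The same holds for $-\hat r$. Thus

$$\|\hat r\|\le c_1\Delta_\ell m_\ell^\alpha\quad\Longrightarrow\quad\#\operatorname{supp}\mu\le2C_1m_\ell .$$

The premise holds for large $\ell$, so the support is always finite.

Given $n\ge2C_1p$, let $\ell$ be maximal with $2C_1m_\ell\le n$. Then $m_\ell\le n\le2C_1Dm_\ell$, and (5.3) follows for small $c$. For the finitely many smaller $n$ we decrease $c$ until the premise of (5.3) forces $|\varphi_{\hat r}|<1$, and hence $\mu=0$. □

If the noise level is known, the discrepancy principle turns (5.3) into a bound in terms of the unknown smoothness.

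**Corollary 5.2.** *Let $w$ be as in Theorem 5.1. Let $f\in\overline{\mathrm{co}}(G_B)$, $\|f-f^\delta\|\le\delta$ and $\|f^\delta\|>2\delta>0$. Then some $\tau>0$ gives the residual $\|f^\delta-T\mu\|=2\delta$. Every corresponding minimizer satisfies*

$$\|f-T\mu\|\le3\delta,\qquad|\mu|(P)\le(1+\theta)B,$$

*and has at most $n$ atoms whenever $CB\,\Lambda(n)\,n^{-\alpha}\le\delta$. Here $C$ depends on $\Phi$, $\theta$ and $\Lambda$.*

*Proof.* From (5.2) we obtain, as in (4.7),

$$\|r\|^2\le\delta\|r\|+\tau\Big((1+\theta)B-\int w\,d|\mu|\Big).$$

Hence $\|r\|<2\delta$ for small $\tau$, while $r=f^\delta$ for large $\tau$. By continuity the value $2\delta$ is attained. For this $\tau$ the inequality gives $|\mu|(P)\le(1+\theta)B$ and $2\delta^2\le2\tau B$. Therefore $\|r\|/\tau\le2B/\delta$, and (5.3) applies. □

Next we show that (5.4) cannot be weakened. We say that $\Phi$ is of *Sobolev type* if $P=[0,1]^d$ and every $\psi\in C_c^\infty((0,1)^d)$ equals $\varphi_r$ on $P$ for some $r$ with

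$$\|r\|\le C\|\psi\|_{H^\sigma(\mathbb R^d)},\qquad\sigma:=s+d/2=\alpha d .$$

For such dictionaries the usual choice $w\equiv1$ gives no sparsity at all. Take $0\le\psi\le1$ with $\psi=1$ on a subcube, and let $\mu$ be Lebesgue measure on that subcube. By (5.2), $\mu$ minimizes (5.1) for the data $T\mu+\tau r$.

**Theorem 5.3.** *Let $\Phi$ satisfy Assumption 1.1 and be of Sobolev type, and let $\Lambda$ be nondecreasing. A bounded lower semicontinuous weight $w\ge1$ that is sparsifying with loss $\Lambda$ exists if and only if (5.4) holds.*

*Proof.* Sufficiency is Theorem 5.1. For necessity we construct smooth functions of small norm that touch $w$ from below at many points.

Put $\omega_Q=\min_Qw$ and $a_Q=\omega_Q-\omega_{Q^-}\ge0$, with $a_P=\omega_P$. Let $e_j$ be the mean of $a_Q$ over $\mathcal D_j$. By telescoping,

$$\sum_{j\ge0}e_j\le\sup w<\infty. \tag{5.5}$$

Fix $\ell$. For $0\le j\le\ell$ put $\kappa_j=\kappa2^{-\rho(\ell-j)}$, where $\rho=\sigma/(2\sigma+2)$. Here $\kappa>0$ is independent of $\ell$ and so small that $(4d+1)\sum_j\kappa_j\le1/4$.

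For $Q\in\mathcal D_j$ choose $\psi_Q\in C_c^\infty(\operatorname{int}Q)$ with $0\le\psi_Q\le1$. We require $\psi_Q=1$ at all points of $Q$ with distance at least $\kappa_j2^{-j}$ from $\partial Q$, and derivatives of order $k$ bounded by $C_k(2^j/\kappa_j)^k$. Then

$$\Big\|\sum_{Q\in\mathcal D_j}z_Q\psi_Q\Big\|_{H^\sigma}\le C\,(2^j/\kappa_j)^\sigma\max_Q|z_Q| . \tag{5.6}$$

For integer orders this follows from the disjoint supports, and for other orders by interpolation. Define

$$\psi_0=\sum_{j\le\ell}\ \sum_{Q\in\mathcal D_j}\min(a_Q,e_j/\kappa_j)\,\psi_Q .$$

On a cube $Q\in\mathcal D_\ell$ only $Q$ and its ancestors contribute, so $0\le\psi_0\le\omega_Q\le w$ there.

Fix $j_0$ with $2^{-j_0}\le\kappa$, and put $z=4(e_{\ell+1}+\dots+e_{\ell+j_0})$. Let $Q'\in\mathcal D_{\ell+j_0}$ have ancestors $Q_j\in\mathcal D_j$. We call $Q'$ *good* if

- $\psi_{Q_j}=1$ on $Q'$ for all $j\le\ell$,
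- $a_{Q_j}\le e_j/\kappa_j$ for all $j\le\ell$,
- $\omega_{Q'}-\omega_{Q_\ell}\le z$.

The side of $Q'$ is at most $\kappa_j2^{-j}$. So for a given $j$ the first condition fails for a fraction of at most $4d\kappa_j$ of the cubes $Q'$. By Markov's inequality the second fails for a fraction of at most $\kappa_j$, and the third for a fraction of at most $1/4$. Hence at least half of the cubes $Q'$ are good, and at least half of the cubes $Q\in\mathcal D_\ell$ contain a good one.

For each such $Q$ let $z_Q\ge0$ be maximal with $\psi_0+z_Q\psi_Q\le w$ on $Q$. On the good subcube we have $\psi_0=\omega_Q$ and $\psi_Q=1$, so $z_Q\le z$. By maximality and lower semicontinuity, equality holds somewhere in $Q$. Therefore

$$\psi=\psi_0+\sum z_Q\psi_Q$$

satisfies $0\le\psi\le w$. A point lies in at most $D$ cubes of level $\ell$, so $\psi=w$ at no fewer than $D^{\ell-1}/2$ points. By (5.6) and $\rho(\sigma+1)=\sigma/2$,

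$$\|\psi\|_{H^\sigma}\le C\,2^{\ell\sigma}\,\bar e_\ell,\qquad\bar e_\ell:=\sum_{j\ge0}2^{-\sigma|\ell-j|/2}e_j .$$

By (5.5), $\sum_\ell\bar e_\ell<\infty$.

Let $\ell\ge3$ and $n=D^{\ell-1}/4$. Choose $r$ with $\varphi_r=\psi$ and $\|r\|\le C\|\psi\|_{H^\sigma}\le Cn^\alpha\bar e_\ell$. Let $\mu$ be the sum of unit masses at $n+1$ points where $\psi=w$. By (5.2) it minimizes (5.1) for $f=T\mu+r$ and $\tau=1$. So the premise of (5.3) must fail, which gives

$$\frac1{\Lambda(D^{\ell-1}/4)}\le C\bar e_\ell ,$$

with $C$ independent of $\ell$. Summing over $\ell$ and using the monotonicity of $\Lambda$, we obtain (5.4). □

For these dictionaries, then, a fixed weight can achieve the loss $(\log en)^{1+\gamma}$ for any given $\gamma>0$, but not the loss $\log en$. This is why the weights of Section 4 were allowed to depend on $n$.

## 6 Examples

**ReLU$^k$ networks.** Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$, and let $H=L_2(\Omega)$. Consider the atoms

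$$(\omega\cdot x+\zeta)_+^k,\qquad\omega\in S^{d-1},\ \zeta\in[-2,2],$$

where $k=0$ means the Heaviside function. The parameter set is covered by $2d$ smooth images of $[0,1]^d$, and Assumption 1.1 holds with $s=k+1/2$ (see [21]). Theorem 4.3 gives nonexpansive approximation by $n$ neurons at the rate

$$n^{-\alpha}=n^{-\frac12-\frac{2k+1}{2d}} .$$

A standard topological argument shows that this order is exact for $k\ge1$, even if the coefficients are unrestricted.

**Corollary 6.1.** *Let $k\ge1$ and $d\ge2$. Among continuous maps from $\overline{\mathrm{co}}(G)$ to sums of at most $n$ of these atoms, the infimum of the worst-case $L_2(\Omega)$-error is of exact order $n^{-\alpha}$ as $n\to\infty$. This order is attained by nonexpansive maps.*

*Proof.* The upper bound is Theorem 4.3. By the estimate of Bernstein widths in [21], $\overline{\mathrm{co}}(G)$ contains a centered ball of radius $\varrho\ge cn^{-\alpha}$ in a subspace of dimension $n(d+1)+1$. Let $\Pi$ be the orthogonal projection onto this subspace.

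Suppose a continuous map $R$ has error at most $\varrho/2$. For every $h$ in the subspace with $\|h\|\le\varrho/2$, the map $f\mapsto h+f-\Pi Rf$ sends the ball into itself. Brouwer's theorem gives $f$ with $\Pi Rf=h$, so the range of $\Pi R$ has positive measure. But $\Phi$ is Lipschitz for $k\ge1$. Hence this range lies in a locally Lipschitz image of the $n(d+1)$-dimensional set $(\mathbb R\times P)^n$, which is a null set. This is a contradiction. □

**Free-knot splines.** For $\Phi(x,t)=(x-t)_+^k$ in $L_2(0,1)$, with $t\in[0,1]$, Assumption 1.1 holds with $d=1$ and $s=k+1/2$. Every $\psi\in C_c^\infty(0,1)$ equals $\varphi_r$ for $r=(-1)^{k+1}\psi^{(k+1)}/k!$. The dictionary is thus of Sobolev type with $\sigma=k+1$, and Theorem 5.3 applies.

**Radial basis functions.** Let $s>0$ be noninteger. Take $\Phi(x,t)=K(x-t)$ in $L_2(\mathbb R^d)$, with $t\in[0,1]^d$ and $\widehat K(\omega)=(1+|\omega|^2)^{-(s+d/2)/2}$. Plancherel's theorem shows that Assumption 1.1 holds and that the dictionary is of Sobolev type. So condition (5.4) is sharp in every dimension. The Gaussians of fixed width used in [9] satisfy Assumption 1.1 for every $s$, and Theorems 4.3 and 5.1 apply to them with any prescribed $\alpha>1/2$.

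Finally, let $H=L_2(\Omega)$ on a bounded Lipschitz domain, and suppose that $G$ is bounded in $H^a(\Omega)$ for some $a>0$. Corollary 5.2 and the interpolation inequality give

$$\|f-T\mu\|_{H^{a'}}\le C\,B^{a'/a}\,\delta^{1-a'/a}\qquad(0\le a'<a).$$

These finite expansions therefore have bounded coefficients and converge in stronger norms as $\delta\to0$. This excludes both types of instability described in [9].
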